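# A short analysis of the full modified-Newton step interior-point algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the iteration bound of Zhang and Xu for the full modified-Newton step algorithm for linear optimization. The algorithm starts from a strictly feasible point whose proximity $\Psi$ to the central path is at most $1/2$. Writing the primal and dual steps in terms of one vector makes their feasibility evident. A scalar inequality then shows that an iteration with update parameter $\theta\le 1/2$ turns a proximity $\Psi\le 1/2$ into one of at most $\Psi^2+n\theta^2$. For $\theta\le 1/(2\sqrt n)$, the invariance of the neighborhood reduces to $1/4+1/4=1/2$. The bound $\mathcal O(\sqrt n\log(n\mu^0/\varepsilon))$ follows in every dimension $n$, both for the original choice $\theta=1/(3\sqrt n)$ and for $\theta=1/(2\sqrt n)$.**

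***Index Terms*— linear optimization, interior-point algorithm, full-Newton step, modified-Newton direction, iteration bound.**

## I. Introduction

Since the work of Karmarkar [1], interior-point methods (IPMs) have been a main source of polynomial algorithms for linear optimization (LO). The easiest ones to state take a full step, reduce the barrier parameter $\mu$ by a factor $1-\theta$, and repeat. Their theory is developed in [2], and an elementary account for the classic-Newton direction is given in [3].

Darvay [4], [5] obtained another direction by taking square roots in the centering equation before linearizing it. Zhang and Xu [6] derived the same direction from the functions

$$\psi(t)=(1-t)^2,\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i), \tag{1}$$

and used $\Psi$ to measure proximity to the central path. Their main result [6, Theorem 11] concerns a strictly feasible start with $\Psi\le 1/2$ and the choice $\theta=1/(3\sqrt n)$. It states that the duality gap falls below $\varepsilon$ within $\mathcal O(\sqrt n\log(n\mu^0/\varepsilon))$ iterations.

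To our knowledge, the existing analyses of this algorithm follow a common pattern. First, a step length $\alpha\in[0,1]$ is introduced, and positivity of the new point is deduced from norm estimates and continuity in $\alpha$. This device is also used in later work on related methods [7], [8]. Next, the smallest component of the new scaled vector is estimated, and the new proximity is bounded by

$$\frac{(\theta\sqrt n+\Psi)^2}{\left(1-\theta+\sqrt{1-\theta}\sqrt{1-\Psi}\right)^2}. \tag{2}$$

Finally, a monotonicity argument and a numerical evaluation of (2) justify the parameters.

Our proof needs none of these stages. The scaled new primal and dual points are $e+u$ and $e-u$, where $\|u\|^2=\Psi$, so they are positive whenever $\Psi<1$. If also $0\le\theta\le\min\{1/2,1-\Psi\}$, one inequality for real numbers bounds the new proximity by $\Psi^2+n\theta^2$. This bound gives the complexity result, and its case $\theta=0$ gives quadratic convergence.

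Several ingredients come from earlier work. The vector $2u$ is the vector $q_v$ of [4]–[6], where its norm and the product of the new iterates are computed. Reading off feasibility from a pair of factors $e+u$ and $e-u$ is an idea that appears in Permenter's log-domain method [9, Lemma 3.3], which updates its iterates differently and is analyzed through a divergence. The value $\theta=1/(2\sqrt n)$ occurs in [5] with a smaller neighborhood. Our contribution is to apply the factorization to the present algorithm and to replace (2) by the estimate $\Psi^2+n\theta^2$.

Section II defines the search direction, and Section III proves the scalar inequality. Section IV states and analyzes the algorithm, and Section V concludes. The proofs use no result from the works cited above.

Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. Products, quotients, powers and inequalities of vectors are taken componentwise.

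## II. The search direction for LO

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The primal and dual problems are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies these equations with $x>0$ and $s>0$. Its duality gap is $c^Tx-b^Ty=x^Ts$.

### A. Proximity to the central path

The central path consists of the strictly feasible triples with $xs=\mu e$ for some $\mu>0$. For any strictly feasible triple and any $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(x,s;\mu)=\Psi(v)=\|e-v\|^2.$$

### B. The modified-Newton step

With $\bar A=A\,\mathrm{diag}(x/v)$, the scaled direction is defined by

$$\bar Ad_x=0,\qquad \frac1\mu\bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\nabla\Psi(v)=2(e-v). \tag{3}$$

In other words, $d_x$ and $d_s$ are the orthogonal projections of $2(e-v)$ onto the null space and the row space of $\bar A$. Since $\bar A$ has rank $m$, system (3) has exactly one solution, and $d_x^Td_s=0$. The full step leads to

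$$x^+=x+\frac{x}{v}\,d_x,\qquad y^+=y+\Delta y,\qquad s^+=s+\frac sv\,d_s. \tag{4}$$

The first equation of (3) gives $Ax^+=b$. Multiplying the second by $s/v$ and using $xs=\mu v^2$ gives $A^Ty^++s^+=c$. So the new triple is strictly feasible as soon as $x^+$ and $s^+$ are positive.

## III. A scalar inequality

We need only one property of $\psi$.

*Lemma 1:* If $0\le\theta\le\frac12$ and $0\le z\le1-\theta$, then

$$\psi\left(\sqrt{\frac{1-z}{1-\theta}}\right)\le z^2+\theta^2.$$

*Proof:* Let $w$ denote the argument of $\psi$. Then

$$z-\theta=(1-\theta)(1-w^2)=(1-w)\left(1-\theta+\sqrt{(1-\theta)(1-z)}\right). \tag{5}$$

Both $1-\theta$ and $1-z$ are at least $\theta$, so the last factor is at least $1$. Hence $(1-w)^2\le(z-\theta)^2\le z^2+\theta^2$. ■

## IV. Analysis of the full-step IPM

Figure 1 shows the algorithm of [6] with threshold $\tau=1/2$.

> **Input:** an accuracy $\varepsilon>0$ and an update parameter $0<\theta<1$;
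> a strictly feasible $(x^0,y^0,s^0)$ and $\mu^0>0$ with $\Psi(x^0,s^0;\mu^0)\le\frac12$.
>
> $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$;
> **while** $x^Ts\ge\varepsilon$ **do**
> &emsp;compute $(x^+,y^+,s^+)$ from (3) and (4);
> &emsp;$(x,y,s,\mu):=(x^+,y^+,s^+,(1-\theta)\mu)$;
> **endwhile**

Figure 1. The full modified-Newton step algorithm.

In Subsections A and B, $(x,y,s)$ is any strictly feasible triple and $\mu$ is any positive number.

### A. Feasibility and duality gap

*Lemma 2:* There is a vector $u$ with $\|u\|^2=\Psi(v)$ such that

$$x^+=\frac xv(e+u),\qquad s^+=\frac sv(e-u),\qquad x^+s^+=\mu(e-u^2). \tag{6}$$

In particular, if $\Psi(v)<1$, then $(x^+,y^+,s^+)$ is strictly feasible and $(x^+)^Ts^+\le n\mu$.

*Proof:* Since $d_x+d_s=2(e-v)$, we can write

$$d_x=(e-v)+u,\qquad d_s=(e-v)-u.$$

Then $0=d_x^Td_s=\Psi(v)-\|u\|^2$, and substitution in (4) gives (6). If $\Psi(v)<1$, then every $|u_i|<1$, so (6) shows that $x^+>0$, $s^+>0$ and $x^+s^+\le\mu e$. ■

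### B. Proximity after one iteration

*Lemma 3:* If $\Psi(v)<1$ and $0\le\theta\le\min\{\frac12,\,1-\Psi(v)\}$, then

$$\Psi\left(x^+,s^+;(1-\theta)\mu\right)\le\Psi(v)^2+n\theta^2.$$

*Proof:* Each $u_i^2$ is at most $\Psi(v)\le1-\theta$. By (6) and Lemma 1, the left side is

$$\sum_{i=1}^n\psi\left(\sqrt{\frac{1-u_i^2}{1-\theta}}\right)\le\sum_{i=1}^n\left(u_i^4+\theta^2\right)\le\|u\|^4+n\theta^2=\Psi(v)^2+n\theta^2.\qquad ■$$

### C. The iteration bound

*Theorem 4:* Let $(x^0,y^0,s^0)$ be strictly feasible with $\Psi(x^0,s^0;\mu^0)\le\frac12$. Let $0<\theta\le\frac1{2\sqrt n}$ and $0<\varepsilon<n\mu^0$. Then every iterate of the algorithm in Figure 1 is strictly feasible and satisfies $\Psi(x,s;\mu)\le\frac12$. The algorithm stops with $x^Ts<\varepsilon$ after at most

$$1+\left\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\right\rceil \tag{7}$$

iterations.

*Proof:* Suppose an iterate is strictly feasible with $\Psi\le\frac12$. By Lemmas 2 and 3, the next one is strictly feasible with proximity at most $\frac14+\frac14=\frac12$. The first claim follows by induction.

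Iteration $k+1$ uses $\mu=(1-\theta)^k\mu^0$. By Lemma 2, for $k\ge1$ it ends with

$$x^Ts\le n\mu^0(1-\theta)^k<n\mu^0\exp(-k\theta).$$

The right side is at most $\varepsilon$ once $k\ge\frac1\theta\log\frac{n\mu^0}{\varepsilon}$. ■

Taking $\theta=\frac1{3\sqrt n}$ gives the bound $\mathcal O\left(3\sqrt n\log\frac{n\mu^0}{\varepsilon}\right)$ of [6, Theorem 11], for the same algorithm and the same neighborhood. The assumption $(x^0)^Ts^0=n\mu^0$ made there is not needed. The proof is now complete, and the remarks below only compare it with other statements in [6].

*Remark 1:* With $\theta=0$, Lemma 3 gives $\Psi(x^+,s^+;\mu)\le\Psi(v)^2$ on the whole region $\Psi(v)<1$. This is the quadratic convergence of [6, Theorem 8]. The inequality is strict unless $\Psi(v)=0$, because the last factor in (5) exceeds $1$ when $\theta=0$ and $z<1$.

*Remark 2:* The count quoted in [6, Lemma 10] is (7) without the leading $1$. That term cannot always be omitted. If $x^0s^0=\mu^0e$, the first step is zero, so two iterations are needed even when $\varepsilon$ is just below $n\mu^0$.

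It can be omitted whenever $\varepsilon\le n\mu^0/13$. Indeed, put $L=\log(n\mu^0/\varepsilon)>\frac52$ and $K=\lceil L/\theta\rceil$. Then $(K-1)\theta\ge L-\theta>2$, and therefore

$$-(K-1)\log(1-\theta)>(K-1)\theta\left(1+\frac\theta2\right)>K\theta\ge L.$$

So the gap after $K$ iterations, which is at most $n\mu^0(1-\theta)^{K-1}$, is below $\varepsilon$.

## V. Conclusion

The complexity of the full modified-Newton step algorithm follows from the factorization (6) and the scalar identity (5). The first gives feasibility and the duality gap, and the second gives the new proximity. The argument also explains the parameters. It requires $\tau^2+n\theta^2\le\tau$, and this condition allows the largest $\theta$ at $\tau=1/2$, namely $\theta=1/(2\sqrt n)$.

The order of the iteration bound is unchanged. The analysis is limited to small updates from a strictly feasible point near the central path.
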